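\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ind}{\mathbb I}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The sparse-to-dense transition for pooled estimators\\ of the mean of random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

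\begin{abstract}
The mean of $N$ random functions on $[0,1]^D$, each observed at $m$ random points, is usually estimated from the pooled sample, without using which point belongs to which curve. We determine, up to logarithmic factors, the minimax $L^2$ risk of all such estimators, for every $m\ge2$ and every bounded noise level, including zero. The design density is known and bounded above and below. The random functions have regularity $H<1$ and are Gaussian, or sub-Gaussian with smooth marginal densities. The mean has H\"older regularity $\alpha\ge H$.

If $\alpha>3H/2$, no pooled estimator improves on the rate $N^{-1}+(Nm)^{-2\alpha/(2\alpha+D)}$ of Kassi and Patilea, even without noise. If $\alpha<3H/2$ and there is no noise, an explicit nonlinear estimator gains a power of $N$ over a range of $m$, and the dense regime starts earlier. No linear pooled estimator achieves this. For $D=1$ and $\alpha=H=1/2$, the transition moves from $m=N$ to $m=N^{4/5}$.
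\end{abstract}

\section{Introduction}\label{sec:intro}

In longitudinal and environmental studies, curves or surfaces are commonly measured at scattered locations. The standard first step towards their mean is to merge all the measurements into one scatter plot. Sometimes there is no alternative, because subject identifiers have been removed or successive detections cannot be linked. We call an estimator \emph{pooled} if it is a function of this scatter plot.

\citet{KP2025} study a pooled estimator of the mean of a random function on $[0,1]^D$. They integrate the merged data with control neighbors weights, and allow the measurements to be noisy or exact. For an $\alpha$-H\"older mean and $N$ curves with $m$ points each, their bound on the squared $L^2$ risk has order
\begin{equation}\label{classical}
N^{-1}+(Nm)^{-2\alpha/(2\alpha+D)} .
\end{equation}
The first term dominates in the \emph{dense} regime $m\ge N^{D/(2\alpha)}$, and the second in the \emph{sparse} regime. The constant of the second term is governed by a coefficient of difficulty in which the variance of the random function is added to that of the noise. The curves therefore cost as much as independent errors, however regular they are. We ask whether this is forced by pooling, or whether a better use of the same scatter plot improves on \eqref{classical}.

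The answer depends on the regularity $H$ of the curves. We work with Gaussian, or suitably sub-Gaussian, random functions, with $H<1$ and $\alpha\ge H$. If $\alpha>3H/2$, then \eqref{classical} is the exact order of the pooled minimax risk at every noise level. If $\alpha<3H/2$ and the measurements are exact, a third regime appears. For example, when $D=1$ and $\alpha=H=1/2$, the pooled minimax risk is, up to logarithms,
\begin{equation}\label{brownian}
(Nm)^{-1/2}\ \text{ if } m\le N^{3/5},\qquad
N^{-1/5}m^{-1}\ \text{ if } N^{3/5}\le m\le N^{4/5},\qquad
N^{-1}\ \text{ if } m\ge N^{4/5}.
\end{equation}

For $D=1$, the rate \eqref{classical} and its phase transition are due to \citet{CY2011}. With equal numbers of points per curve, their spline estimator is pooled, and so are the local linear smoothers of \citet{YMW2005} and \citet{ZW2016}. Later work covers common grids \citep{BHH2023}, spatially dependent curves \citep{DH2026} and longitudinal profiles \citep{PS2026}. The random design lower bounds of \citet{CY2011} and \citet{PS2026} obtain the nonparametric term from measurement errors of fixed positive variance. They also apply to estimators that know the curve labels. No argument of that kind can answer our question, because with labels and without noise \eqref{classical} is not a lower bound (Remark~\ref{rem:labels}). That labels can reduce the variance has long been known; see \citet{W2003}.

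Inference with lost correspondences goes back to the broken sample problem \citep{DFG1971,BH2005}, whose detection threshold was settled by \citet{JWX2025}. Minimax rates for learning a transport from unlabeled snapshots are given in \citet{Snap2026}. These works compare separate unlabeled samples, whereas here no two measurements share a location and a curve can contribute arbitrarily many points. We borrow two ideas from other fields. Recovering a displacement from all pairs of nearby points, without matching them, is the principle of particle image velocimetry \citep{KA1992}. Hiding part of the data in a random component extracted from the rest resembles the privacy blanket of \citet{BBGN2019}.

Section~\ref{sec:setup} describes the model and defines a scale-dependent \emph{effective noise level}. Section~\ref{sec:coef} shows that no choice of integration weights improves on \eqref{classical}, and introduces a nonlinear coefficient estimator based on close pairs. The risk of the resulting mean estimator is bounded in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the main result, a matching lower bound for all pooled estimators. The regimes are made explicit in Section~\ref{sec:regimes}. All proofs are in the Appendix.

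\section{The setup}\label{sec:setup}

Let $X$ be a continuous random function on $\cT=[0,1]^D$, with mean $\mu$ and covariance $\gamma$, and put $Z=X-\mu$. We write $|\cdot|$ for the maximum norm of a vector and for the volume of a set, and $\lfloor\alpha\rfloor$ for the greatest integer strictly below $\alpha$. Set $\ell=\log N$.

The parameters $D\ge1$, $H\in(0,1)$, $\alpha\ge H$, and the constants $C_0,C_1,K$ below, are fixed. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on them. All results are for $N$ larger than such a constant. In particular, they are uniform in $m\ge2$ and in the noise bound $\sigma\in[0,1]$.

\subsection{Data}

The measurements are
\[
Y_{i,j}=X_i(T_{i,j})+\sigma_\varepsilon(T_{i,j})\,e_{i,j},\qquad 1\le i\le N,\quad 1\le j\le m .
\]

\noindent\textbf{Assumptions.}
\begin{enumerate}[({H}1)]
\item The $T_{i,j}$ have a given density $f$ on $\cT$, with $0<C_0\le f\le C_1$.
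\item The partial derivatives of $\mu$ of orders $0,\dots,\lfloor\alpha\rfloor$ are bounded by 1. Those of order $\lfloor\alpha\rfloor$ are $(\alpha-\lfloor\alpha\rfloor)$-H\"older with constant 1.
\end{enumerate}
\begin{enumerate}[({D}1)]
\item The $X_i$, $T_{i,j}$, $e_{i,j}$ are mutually independent copies of $X$, $T$, $e$, and $0\le\sigma_\varepsilon(\cdot)\le\sigma$.
\item For $t\ne t'$, each of the variables $e$, $Z(t)$ and $\{Z(t)-Z(t')\}/|t-t'|^H$ has moment generating function at most $\exp(u^2/2)$, $u\in\RR$.
\item Wherever $\gamma(t,t)>0$, the variable $Z(t)/\gamma(t,t)^{1/2}$ has a $C^3$ density. This density, its third derivative and the fourth moment are bounded by $K$, where $K\ge3$.
\end{enumerate}

Every Gaussian process satisfies (D3), and for such a process (D2) only bounds variances. Fractional Brownian motion on $[0,1]$ is an example. The condition $\alpha\ge H$ says that $X$, and not only $Z$, has regularity $H$. The laws of $Z$ and $e$ and the function $\sigma_\varepsilon$ are unknown.

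\begin{definition}
The \emph{pooled sample} is the unordered set of the $Nm$ pairs $(T_{i,j},Y_{i,j})$. The \emph{pooled minimax risk} is
\[
\cR=\inf_{\widehat\mu}\ \sup\ \EE\|\widehat\mu-\mu\|_2^2 .
\]
The infimum is over measurable functions of the pooled sample. The supremum is over the models with design density $f$ that satisfy (H2) and (D1)--(D3).
\end{definition}

\subsection{The effective noise level}

Let $\tau=m^{-1/D}$, the typical spacing of the design of one curve. Let $\delta(r)=\max\{\sigma,r^H\}$, the size of the difference between two measurements of one curve at distance $r$. For $0<h\le\tau$, define
\begin{equation}\label{def_s}
s(h)=\min_{h\le r\le\tau}\ \delta(r)\Big(\frac{N}{mr^D}\Big)^{1/3},\qquad
v(h)=\frac{1\wedge s(h)^2}{Nmh^D},
\end{equation}
and set
\begin{equation}\label{def_rho}
\rho=\max_{0<h\le\tau}\ \min\{h^{2\alpha},v(h)\}.
\end{equation}
The quantity $1\wedge s(h)$ will play the role of the noise level at resolution $h$. Replacing it by 1 gives back \eqref{classical}. If $r$ attains the minimum in \eqref{def_s}, then $mr^D\le1$, and hence
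\begin{equation}\label{s_large}
s(h)\ge N^{1/3}\delta(r)\ge N^{1/3}\delta(h)\ge N^{1/3}h^{H}\ge N^{1/3}h^\alpha .
\end{equation}

\section{Estimating coefficients from close pairs}\label{sec:coef}

\subsection{Linear rules}

Let $\cT^{\rm obs}$ be the unordered set of design points. A pooled estimator is \emph{linear} if it has the form $\widehat\mu(t)=\sum_{i,j}w(t,T_{i,j};\cT^{\rm obs})Y_{i,j}$. The estimator of \citet{KP2025} is of this type.

\begin{proposition}\label{prop:linear}
For every $\sigma\in[0,1]$, the maximal risk of a linear pooled estimator under (H1), (H2) and (D1)--(D3) is at least a constant times \eqref{classical}.
\end{proposition}

\subsection{A nonlinear coefficient estimator}

We use piecewise polynomial wavelets, as in \citet{A1993}. All polynomials have degree at most $\lfloor\alpha\rfloor$. Let $B$ be a dyadic cube of side $h\le\tau$. Consider the functions on $B$ that are polynomial on each of its $2^D$ children and orthogonal to the polynomials on $B$. Choose an orthogonal basis of this space, normalized by $\int\varphi^2=|B|$. Each basis element satisfies $\int\varphi=0$ and $\|\varphi\|_\infty\lesssim1$. By Taylor's formula, its coefficient
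\[
\theta=|B|^{-1}\int_B\varphi\mu
\]
satisfies $|\theta|\le C_\star h^\alpha$ for a constant $C_\star$. For a function $F(t,y)$, write
\[
\av{F}=\frac1{Nm|B|}\sum_{i,j}\frac{\ind\{T_{i,j}\in B\}}{f(T_{i,j})}F(T_{i,j},Y_{i,j}).
\]

Let $s=s(h)$. If $s\ge1$, we take $\widehat\theta=\av{\varphi y}$. If $s<1$, we choose between two statistics. The first is the centered average
\[
\widehat\theta_1=\av{1}\av{\varphi y}-\av{\varphi}\av{y}.
\]
For the second, let $r$ attain the minimum in \eqref{def_s}, and let $R$ be a cube of side $r$ with $B\subset R\subset\cT$. Put $\Delta=C_\Delta\ell^{1/2}\delta(r)$, with $C_\Delta$ a large constant, and
\[
\Gamma(x)=x\,\ind\{|x|\le\Delta\}-\frac x7\,\ind\{\Delta<|x|\le2\Delta\}.
\]
This function is the identity near zero, and $\int x^k\Gamma(x){\rm d}x=0$ for $k=0,1,2$. Define
\begin{equation}\label{pair}
\widehat\theta_2=\frac1{Nm(m-1)|B||R|}\sum_{(i,j)\ne(i',j')}
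\frac{\varphi(T_{i,j})\ind\{T_{i',j'}\in R\}}{f(T_{i,j})f(T_{i',j'})}\,\Gamma(Y_{i,j}-Y_{i',j'}).
\end{equation}
The sum runs over all pairs of points, so it needs no labels. The normalization, however, counts only the pairs on a common curve. The vanishing moments of $\Gamma$ make the other pairs almost centered.

With $\widehat S^2=\av1\av{y^2}-\av y^2$, select $\widehat\theta_1$ if $\widehat S^2\le4s^2$ and $\widehat\theta_2$ otherwise. Let $\widehat\theta$ be the projection of the selected value on $[-C_\star h^\alpha,C_\star h^\alpha]$.

\begin{proposition}\label{prop:coef}
Assume (H1), (H2) and (D1)--(D3). If $N^{-1}\le mh^D\le1$, then
\[
\EE(\widehat\theta-\theta)^2\lesssim\ell^{3/2}v(h).
\]
\end{proposition}

\begin{remark}
The two statistics react in opposite ways to the local standard deviation of $X$. A large value makes $\widehat\theta_1$ noisy. It also spreads the curves apart, so that fewer pairs from different curves enter \eqref{pair}. The two effects balance at the value $s(h)$.
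\end{remark}

\section{The mean estimator and its risk}\label{sec:upper}

Let $h_0\in(\tau/2,\tau]$ be dyadic. Expand $\mu$ in orthogonal polynomials on the dyadic cubes of side $h_0$, normalized as above, and in the wavelets of all dyadic cubes of side $h\le h_0$. Estimate each polynomial coefficient by $\av{\varphi y}$. Estimate a wavelet coefficient by $\widehat\theta$ if $v(h)<h^{2\alpha}$, and by zero otherwise. The resulting finite series is a pooled estimator $\widehat\mu$. Its tuning uses $\alpha$, $H$ and $\sigma$, but not the covariance.

\begin{theorem}\label{th:upper}
Under (H1), (H2) and (D1)--(D3), for all $m\ge2$ and $\sigma\in[0,1]$,
\[
\EE\|\widehat\mu-\mu\|_2^2\lesssim N^{-1}+\ell^{5/2}\rho .
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
Assume (H1). For all $m\ge2$ and $\sigma\in[0,1]$,
\[
\cR\gtrsim N^{-1}+\ell^{-2}\rho .
\]
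Moreover, every $h\le\tau$ with $v(h)\le h^{2\alpha}$ satisfies
\begin{equation}\label{lower_h}
\cR\gtrsim\frac{1\wedge\{s(h)/\ell\}^2}{Nmh^D}.
\end{equation}
Both bounds remain true if the supremum defining $\cR$ is restricted to Gaussian $X$ and $e$.
\end{theorem}

The theorem rests on a total variation bound, which we now state. Fix a smooth $\psi:\RR^D\to[0,1]$ that equals 1 on $[0,1]^D$ and vanishes outside $(-1,2)^D$. Given $h\le\tau$, define
\begin{equation}\label{def_V}
V(t)=\sum_{r\in2^{\mathbb Z}h,\ r\le\tau}r^H\sum_{k\in\mathbb Z^D}\zeta_{r,k}\,\psi(t/r-k).
\end{equation}
Let $\chi:\cT\to[0,1]$ be a fixed Lipschitz function that vanishes on $A=[0,1/4]\times[0,1]^{D-1}$ and equals 1 on $\cT_+=[1/2,1]\times[0,1]^{D-1}$. For a cube $B=h(k+[-1,2]^D)\subset\cT_+$ with $k\in\mathbb Z^D$, write $\psi_B(t)=\psi(t/h-k)$. Given $a>0$, let $P_\epsilon$ be the law of the pooled sample when
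\begin{equation}\label{hard}
Y_{i,j}=\epsilon\psi_B(T_{i,j})+\chi(T_{i,j})\{U_i+aV_i(T_{i,j})\}+a\sigma e_{i,j}.
\end{equation}
Here the $V_i$ are copies of $V$. Their coefficients, the $U_i$ and the $e_{i,j}$ are independent standard normal variables.

\begin{proposition}\label{prop:tv}
Assume (H1). There is a constant $c_0>0$ with the following property. If $p=mh^D\in[N^{-1},c_0]$, $a\delta(\tau)\le\ell^{-2}$ and $|\epsilon|\le\ell^{-2}$, then
\[
\TV(P_\epsilon,P_0)\lesssim|\epsilon|\,\{p(N+\ell^3\Lambda)\}^{1/2}+N^{-1},
\quad\text{where}\quad
\Lambda=\max_{h\le r\le\tau}\frac{mr^D}{\{a\delta(r)\}^3}=\frac{N}{\{as(h)\}^3}.
\]
\end{proposition}

The term $Np\epsilon^2$ is the information that independent observations would carry. The term in $\Lambda$ bounds what the hidden grouping into curves can add.

Revealing the labels, or the paths $Z_i$, would give away too much. The proof instead extracts a Poisson process from half of the curves, and uses it to mask the points of the other half. The region $A$ conceals how many points of each curve fall in $B$.

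\section{Sparse, intermediate and dense regimes}\label{sec:regimes}

Theorems~\ref{th:upper} and~\ref{th:lower} identify $\cR$ with $N^{-1}+\rho$, up to logarithms. In the first corollary there is no logarithmic loss.

\begin{corollary}\label{cor:classical}
Assume (H1) and $\alpha>3H/2$. Uniformly in $m\ge2$ and $\sigma\in[0,1]$,
\[
\cR\asymp N^{-1}+(Nm)^{-2\alpha/(2\alpha+D)} .
\]
\end{corollary}

\begin{corollary}\label{cor:noiseless}
Assume (H1), $\alpha\ge H$ and $\sigma=0$. Then
\[
N^{-1}+\rho\asymp N^{-1}+\min\big\{(Nm)^{-2\alpha/(2\alpha+D)},\ \rho_1\big\},
\]
where
\[
\rho_1=\begin{cases}
(N^{1/3}m^{1+2H/D})^{-2\alpha/(2\alpha+D)},& H\le D/3,\\[2pt]
(Nm^5)^{-2\alpha/(6\alpha-6H+5D)},& D/3<H\le5D/6,\\[2pt]
(N^{3H-2}m^{3H})^{-1/(3H-1)},& D=1,\ H>5/6 .
\end{cases}
\]
Define
\[
\kappa=\frac D{2\alpha}-\frac{(3H-2\alpha)_+}{\alpha\min\{5,\,3+6H/D\}}\quad\text{if }H\le\frac{5D}6,
\qquad
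\kappa=\frac1{\max\{2\alpha,3H\}}\quad\text{otherwise}.
\]
If $m\ge N^\kappa$, then $\cR\lesssim\ell^{5/2}/N$. If $m\le N^{\kappa-\eta}$ for a fixed $\eta>0$, then $N\cR$ grows at least like a positive power of $N$. Finally, $\kappa<D/(2\alpha)$ if and only if $\alpha<3H/2$.
\end{corollary}

The case $D=1$, $\alpha=H=1/2$ is \eqref{brownian}. At $m\asymp N^{4/5}$, our estimator has risk $N^{-1}$ up to logarithms, while every linear pooled estimator has maximal risk $\gtrsim N^{-9/10}$.

\begin{remark}\label{rem:labels}
At low noise, the obstruction in Corollary~\ref{cor:classical} is pooling itself. With labels, keep only the terms $i=i'$ in \eqref{pair}, and take $\Gamma(x)=x$ and $r=\tau$. The computation in Step~2 of the proof of Proposition~\ref{prop:coef} shows that this statistic is unbiased, with variance $\lesssim\delta(\tau)^2/(Nmh^D)$. Summing over levels gives the risk $N^{-1}+\{\delta(\tau)^2/(Nm)\}^{2\alpha/(2\alpha+D)}$. For $D=1$, $H=1/2$, $\alpha=2$ and $\sigma=0$, the parametric rate is thus reached at $m\asymp N^{1/8}$ with labels. Without them it requires $m\gtrsim N^{1/4}$.
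\end{remark}

\begin{remark}
Inference is limited in the same way. Let $\alpha>3H/2$. The proof of Corollary~\ref{cor:classical} gives two Gaussian models whose pooled samples are within total variation $1/2$, and whose means differ by at least $c(Nm)^{-\alpha/(2\alpha+D)}$ at some point. Under either model, a pooled confidence band with uniform coverage $0.9$ contains both means with probability at least $0.3$. On that event its maximal width is at least this difference, even if $\sigma=0$.
\end{remark}

\begin{remark}
The powers of $\ell$ in Theorems~\ref{th:upper} and~\ref{th:lower} are not claimed to be sharp. If $\alpha<H$, Theorem~\ref{th:upper} applies with $H$ replaced by $\alpha$, but we have no matching lower bound. We do not know whether the upper bound holds without (D3).
\end{remark}

\appendix
\section{Proofs}

\subsection{Linear rules and upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
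Take $X=\mu+U$ with $U$ standard normal, and no noise. The constant means $0$ and $N^{-1/2}$ give laws within total variation $1/2$, even if the curves are fully observed. Hence every estimator has maximal risk $\gtrsim N^{-1}$.

Given $\cT^{\rm obs}$, the design points are divided uniformly at random into $N$ groups of size $m$. The responses attached to them have means given by $\mu$, unit variances, and common covariance $(m-1)/(Nm-1)\le1/2$. Their covariance matrix therefore dominates half the identity. The risk of a linear rule is thus at least half its risk in regression with $Nm$ independent standard normal errors. The maximum of the latter is $\gtrsim(Nm)^{-2\alpha/(2\alpha+D)}$ \citep{S1982}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coef}]
Put $p=mh^D$ and $p_r=mr^D$, and let $Y(t)$ be a generic response at $t$. Let $n_B$ and $n_R$ count the points of one curve in $B$ and in $R$. Since $p\le p_r\le1$, the binomial factorial moments give
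\begin{equation}\label{counts}
\EE n_B^2\lesssim p,\qquad\EE n_R^2\lesssim p_r,\qquad\EE\{n_B(n_R-1)\}^2\lesssim pp_r .
\end{equation}
Apply Minkowski's inequality within each curve, conditionally on its design, and use independence between curves. This gives
\begin{equation}\label{basic}
\EE\av F=\frac1{|B|}\int_B\EE F(t,Y(t)){\rm d}t,\qquad
\Var\av F\lesssim\frac1{Np}\sup_{t\in B}\EE F^2(t,Y(t)).
\end{equation}
The case $s\ge1$ follows.

Now let $s<1$, and let $t_B$ be the center of $B$. Adding a constant to $\mu$ changes none of $\theta,\widehat\theta_1,\widehat\theta_2,\widehat S$, so we may assume $\mu(t_B)=0$. Since $\alpha\ge H$, we have $|\mu(t)-\mu(t')|\lesssim|t-t'|^H$. Set $S^2=\gamma(t_B,t_B)$ and $\bar S=\max\{S,s\}$.

\emph{Step 1: the selection rule.} For $t\in B$, the $L^4$ norm of $Y(t)-Z(t_B)$ is $\lesssim\delta(h)\le N^{-1/3}s$. Hence $\EE Y^4(t)\lesssim\bar S^4$ by (D3). By \eqref{basic} and Chebyshev's inequality, the event
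\[
\mathcal E=\big\{|\av1-1|\le0.01,\ \ |\av y|\le0.01\bar S,\ \ |\av{y^2}-S^2|\le0.01\bar S^2\big\}
\]
has $\PP(\mathcal E^c)\lesssim1/(Np)$. Because of the projection, $\mathcal E^c$ contributes $\lesssim h^{2\alpha}/(Np)\le s^2/(Np)$ to the risk. The projection never increases the error.

On $\mathcal E$ we have $|\widehat S^2-S^2|\le\bar S^2/10$. There, $\widehat\theta_1$ can be selected only if $S\le3s$, and $\widehat\theta_2$ only if $S\ge s$. Also on $\mathcal E$,
\[
|\widehat\theta_1-\theta|\le2|\av{\varphi y}-\theta|+|\theta|\,|\av1-1|+\bar S|\av\varphi| .
\]
If $S\le3s$, the right side has second moment $\lesssim s^2/(Np)$, by \eqref{basic}. It remains to bound the unconditional risk of $\widehat\theta_2$ when $S\ge s$.

Write $\widehat\theta_2=\mathcal N^{-1}\sum_{i,i'}G_{ii'}$. Here $\mathcal N=Nm(m-1)|B||R|\asymp Npp_r$, and $G_{ii'}$ collects the terms of \eqref{pair} with the given curve indices.

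\emph{Step 2: pairs on one curve.} Let $\xi$ be the difference of two responses of one curve at points $t,t'\in R$. Then $\EE\xi=\mu(t)-\mu(t')$, and $\PP\{|\xi|>u\delta(r)\}\le Ce^{-cu^2}$ by (D2). For $C_\Delta$ large enough, $|\EE\Gamma(\xi)-\EE\xi|\lesssim\delta(r)/N$. Since $\int\varphi=0$,
\[
\EE\Big[\mathcal N^{-1}\sum_iG_{ii}\Big]=\theta+O(\delta(r)/N).
\]
By \eqref{counts}, the variance is
\[
\lesssim\frac{N\Delta^2pp_r}{\mathcal N^2}\asymp\frac{\ell\,\delta(r)^2}{Npp_r}
=\frac{\ell s^2}{Np}\,(N^2p_r)^{-1/3}\le\frac{\ell s^2}{Np}.
\]

\emph{Step 3: pairs on different curves.} For $t\in R$, we have $\gamma(t,t)^{1/2}\ge S-r^H\ge s/2$, by \eqref{s_large}. By (D3) and convolution with the noise, the density of $Y(t)$ is $\lesssim s^{-1}$ and its third derivative is $O(s^{-4})$. Taylor's formula and the vanishing moments of $\Gamma$ give, uniformly in $y$,
\[
|\EE\Gamma(y-Y(t))|\lesssim\beta:=\Delta^5/s^4,\qquad\EE\Gamma^2(y-Y(t))\lesssim\Delta^3/s .
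\]
By \eqref{s_large}, $N\beta\lesssim s\ell^{5/2}N^{-2/3}\lesssim sN^{-1/2}$. The mean of $\mathcal N^{-1}\sum_{i\ne i'}G_{ii'}$ is $O(N\beta)$, so its square is $\lesssim s^2/(Np)$.

By \eqref{counts}, $\EE G_{12}^2\lesssim pp_r\Delta^3/s$. The conditional mean of $G_{12}$ is $O(n_Bp_r\beta)$ given the data of curve 1, and $O(n_Rp\beta)$ given those of curve 2. Both have second moment $\lesssim pp_r^2\beta^2$. Hoeffding's decomposition now yields
\[
\Var\Big(\mathcal N^{-1}\sum_{i\ne i'}G_{ii'}\Big)
\lesssim\frac{N^2pp_r\Delta^3/s+N^3pp_r^2\beta^2}{(Npp_r)^2}
=\frac{\Delta^3}{spp_r}+\frac{(N\beta)^2}{Np}\lesssim\frac{\ell^{3/2}s^2}{Np},
\]
where we used $\delta(r)^3=s^3p_r/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Level $h$ has $O(h^{-D})$ basis functions, each of squared norm $h^D$. Its contribution to the risk is thus at most a constant times the largest risk of its coefficients. By \eqref{basic}, the polynomial part contributes $\lesssim1/(Nmh_0^D)\lesssim1/N$.

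A level with $h^{2\alpha}\le v(h)$ contributes $\lesssim h^{2\alpha}\le\rho$. These bounds decrease geometrically, so their sum is $\lesssim\rho$.

At any other level, $Nmh^D>(1\wedge s(h)^2)h^{-2\alpha}\ge1$ by \eqref{s_large}. There are therefore $O(\ell)$ such levels. By Proposition~\ref{prop:coef}, each contributes $\lesssim\ell^{3/2}v(h)\le\ell^{3/2}\rho$.
\end{proof}

\subsection{Three lemmas}

\begin{lemma}\label{lem:binom}
Let $n\ge1$ and $0<q\le1/25$. The ${\rm Binomial}(n,q)$ law is within total variation $e^{-n/10}$ of the convolution of ${\rm Poisson}(nq/4)$ with some law on the nonnegative integers.
\end{lemma}

\begin{proof}
Write $(1-q+qz)^ne^{-nq(z-1)/4}=\sum_jG_jz^j$. The signed measure $(G_j)$ has total mass 1, and its convolution with the Poisson law is the binomial law.

Up to positive factors, the $G_j$ are the coefficients $u_j$ of $u(w)=(1+w)^ne^{-bw}$, where $b=n(1-q)/4$. The identity $(1+w)u'=(n-b-bw)u$ gives
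\[
(j+1)u_{j+1}=(n-b-j)u_j-bu_{j-1},\qquad u_{-1}=0,\quad u_0=1 .
\]
If $0\le u_{j-1}\le u_j$ and $j+1\le n/4$, the right side is at least $(n/2-j)u_j\ge(j+1)u_j$. By induction, $G_j\ge0$ for $j\le n/4$. The negative part of $(G_j)$ thus has mass at most
\[
2^{-n/4}\sum_j|G_j|2^j\le2^{-n/4}(1+q)^ne^{3nq/4}\le e^{-n/10}.
\]
The normalized positive part of $(G_j)$ is the required law.
\end{proof}

We identify finite point configurations with counting measures, so that $+$ means superposition. The $k$-th \emph{factorial density} of a random configuration is the intensity of its ordered $k$-tuples of distinct points.

\begin{lemma}\label{lem:fock}
Let $\Pi$ be a Poisson process on a box $E$, with positive integrable intensity $\lambda$. Let $\nu$ be the difference of the laws of two random configurations of at most $m$ points in $E$. Suppose that they have factorial densities, with differences $\mathfrak f_k$. Then, for every measurable $F$ with $|F|\le1$,
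\[
\Big|\EE\int F(\Pi+\xi)\,\nu({\rm d}\xi)\Big|^2\le\|\nu\|_\lambda^2:=\sum_{k=1}^m\frac1{k!}\int_{E^k}\frac{\mathfrak f_k^2}{\lambda^{\otimes k}} .
\]
The same holds for finite linear combinations of such $\nu$.
\end{lemma}

\begin{proof}
Let $D_xF(\Pi)=F(\Pi+\{x\})-F(\Pi)$ and $F_k(x_1,\dots,x_k)=\EE D_{x_1}\cdots D_{x_k}F(\Pi)$. Expand $F(\Pi+\xi)=\prod_{x\in\xi}(1+D_x)F(\Pi)$. Since $\nu$ has total mass zero, the expectation in the statement equals $\sum_{k\ge1}(k!)^{-1}\int F_k\mathfrak f_k$.

For square integrable $F(\Pi)$, the Fock space isometry \citep[Theorem~1.1]{LP2011} states that
\[
\sum_{k\ge1}\frac1{k!}\int F_k^2\,\lambda^{\otimes k}=\Var F(\Pi).
\]
This variance is at most 1, and the Cauchy--Schwarz inequality concludes.
\end{proof}

For the third lemma, assume the conditions of Proposition~\ref{prop:tv}. Put $g=\epsilon\psi_B$ and
\[
d(x)=a\delta(x\wedge\tau),\qquad d=d(\tau),\qquad d_h=d(h).
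\]
The definitions give
\begin{equation}\label{d_facts}
d(x)\ge d(x')(x/x')^H\ \ (x\le x'),\qquad d/d_h\le1/p,\qquad\Lambda\ge\max\{d^{-3},\,pd_h^{-3}\}.
\end{equation}

At each level of \eqref{def_V} and each point, at most $3^D$ bumps are nonzero, and one of them equals 1. Since $0<H<1$, it follows that
\begin{equation}\label{V_facts}
\Var V(t)\asymp\tau^{2H},\qquad
\EE\{V(t)-V(t')\}^2\lesssim\sum_rr^{2H}\Big(1\wedge\frac{|t-t'|}r\Big)^2\lesssim|t-t'|^{2H}.
\end{equation}
The Gaussian maximal inequality, applied at each level, gives
\begin{equation}\label{V_sup}
\EE\sup_B|V|\lesssim\sum_rr^H\{1+\log(\tau/r)\}^{1/2}\lesssim\tau^H .
\end{equation}
The same argument on $\cT$ shows that the series converges uniformly, so $V$ is continuous.

For one curve of \eqref{hard}, let $O$ consist of $U$ and of the locations and responses outside $A\cup B$. Equivalently, $O$ consists of $U$, these locations and the residuals $Y-\chi U$. These locations and residuals, together with $V$, are independent of $U$. The law of $O$ does not depend on $\epsilon$.

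For distinct interior points $t_1,\dots,t_k$ of $B$, let $W_j=aV(t_j)+a\sigma e_j$, with fresh errors $e_j$. Let $\mathbf g=(g(t_j))_{j\le k}$. Given $O$, the vector $(W_j)$ is Gaussian, and its covariance $\Sigma$ depends only on the locations. Put
\[
\varsigma_j^2=\Var(W_j\mid O,W_1,\dots,W_{j-1}),\qquad\text{so that}\quad\det\Sigma=\prod_j\varsigma_j^2 .
\]

\begin{lemma}\label{lem:gauss}
Let $x_j$ be the distance from $t_j$ to the set formed by the locations in $O$ and $t_1,\dots,t_{j-1}$. Then:
\begin{enumerate}[(a)]
\item $d(x_j)\lesssim\varsigma_j\lesssim d$;
\item $\mathbf g^\top\Sigma^{-1}\mathbf g\le k\epsilon^2/d_h^2$;
\item $\int_B\varsigma_j^{-1}{\rm d}t_j\le Cjh^D/d_h$;
\item $\EE\varsigma_1^{-1}\lesssim1/d$ and $g(t_1)^2\,\EE\varsigma_1^{-3}\lesssim\ell\epsilon^2\Lambda$.
\end{enumerate}
Parts (a)--(c) also hold if the conditioning on $O$ is omitted.
\end{lemma}

\begin{proof}
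(a) Take the largest level $r$ of \eqref{def_V} with $2r\le x_j$. Then $r\gtrsim x_j\wedge\tau$. Some bump of this level equals 1 at $t_j$ and vanishes at all the conditioning locations. Its coefficient and $e_j$ are independent of the conditioning variables, so $\varsigma_j^2\ge a^2(r^{2H}+\sigma^2)$. The upper bound follows from \eqref{V_facts}.

(b) The coefficient of $\psi_B$ does not enter $O$. With $\mathbf b=(\psi_B(t_j))_j$, this gives $\Sigma\succeq a^2h^{2H}\mathbf b\mathbf b^\top+a^2\sigma^2I$. Hence $\mathbf b^\top\Sigma^{-1}\mathbf b\le a^{-2}\min\{h^{-2H},k\sigma^{-2}\}$.

(c) By (a) and \eqref{d_facts}, $\varsigma_j^{-1}\lesssim d_h^{-1}\{1+(h/x_j)^H\}$. Moreover,
\[
x_j^{-H}\le\operatorname{dist}(t_j,\partial B)^{-H}+\sum_{l<j}|t_j-t_l|^{-H}.
\]
Since $H<1$, each term has integral $\lesssim h^{D-H}$ over $B$.

(d) For $r\le\tau$ we have $\PP(x_1\wedge\tau\le r)\lesssim mr^D$. Split the expectations according to the events $x_1\wedge\tau\in(r/2,r]$, for $r=\tau,\tau/2,\dots$ By (a) and \eqref{d_facts}, the first is $\lesssim d^{-1}\sum_r(r/\tau)^{D-H}\lesssim d^{-1}$.

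In the second, a scale $r\ge h$ contributes $\lesssim\epsilon^2mr^D/d(r)^3\le\epsilon^2\Lambda$. There are $O(\ell)$ such scales, because $p\ge1/N$. By (b) with $k=1$, a scale $r<h$ contributes
\[
\lesssim\epsilon^2d_h^{-2}mr^D/d(r)\le\epsilon^2\Lambda(r/h)^{D-H}.
\]
These terms form a geometric series.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
\emph{Step 1: reductions.} Given the pooled points outside $A$, the number of points in $A$ is known. These points are i.i.d., with a law that does not depend on $\epsilon$. We therefore discard them.

Curve $i$ is now described by $O_i$ and by its \emph{cluster} $\xi_i$, the configuration of its points in $B\times\RR$. Given $O_i$, a known number $m_i\le m$ of design points remain. They are independent, with density $f/\PP(T\in A\cup B)$ on $A\cup B$. Since $\PP(T\in A)\ge C_0/4$, a small enough $c_0$ ensures that
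\begin{equation}\label{empty}
\PP(\xi_i=\emptyset\mid O_i)\ge1-Cp\ge1/2 .
\end{equation}

Split the curves into two halves, each of size at least $N/3$. Let $P_{\epsilon,\epsilon'}$ be the pooled law when the halves have means $\epsilon\psi_B$ and $\epsilon'\psi_B$. Subtracting $g$ from all responses shows that $\TV(P_{\epsilon,\epsilon},P_{\epsilon,0})=\TV(P_{0,0},P_{0,-\epsilon})$. By the triangle inequality, it suffices to bound the effect of shifting one half, for either sign of $\epsilon$. Call that half \emph{active}. The other half is \emph{passive} and has mean zero.

Let $\phi$ be the standard normal density, and put
\[
b=\ell^{-1/2},\qquad\cU=\{u:Nd\,\phi(u)\ge\ell^2\}.
\]
Either $\cU$ is empty, or $\cU=[-u_0,u_0]$ with $\phi(u_0)=\ell^2/(Nd)$ and $u_0\le(2\ell)^{1/2}$. In the second case,
\begin{equation}\label{flat}
\phi(y)\asymp\phi(u)\qquad\text{whenever } u\in\cU\text{ and }|y-u|\le2b .
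\end{equation}
In both cases $N\PP(U\notin\cU)\lesssim\ell^2/d$. Indeed, $Nd\lesssim\ell^2$ in the first case, and $\PP(|U|>u_0)\lesssim\phi(u_0)$ in the second.

\emph{Step 2: active curves with $U_i\notin\cU$.} For these curves we reveal $O_i$ and $\xi_i$ with their labels. Given $O_i$ and the $k$ locations of the cluster, the shift has Kullback--Leibler divergence $\mathbf g^\top\Sigma^{-1}\mathbf g/2$. This quantity is independent of $U_i$. We have $\EE[k\ind\{k\ge2\}]\le\EE[k(k-1)]\lesssim p^2$. By Lemma~\ref{lem:gauss} and \eqref{d_facts}, the expected divergence is
\[
\lesssim m\int_Bg(t_1)^2\,\EE\varsigma_1^{-2}{\rm d}t_1+p^2\epsilon^2/d_h^2\lesssim d\,\ell p\epsilon^2\Lambda .
\]
Summing over these curves gives a divergence $\lesssim\ell^3p\epsilon^2\Lambda$. By Pinsker's inequality, their shift changes the pooled law by no more than the stated bound.

It remains to compare no shift with the shift of only those active curves that have $U_i\in\cU$. We may assume $\cU\ne\emptyset$.

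\emph{Step 3: a Poisson process inside the passive half.} We show that, up to a total variation error $O(1/N)$, the passive points have the law of $\Pi+\Xi$. Here $\Xi$ is independent of $\Pi$, and $\Pi$ is a Poisson process with intensity
\begin{equation}\label{intensity}
\lambda(t,y)=cNm\,\phi(y)\qquad\text{on }E=B\times[-u_0-b,u_0+b].
\end{equation}

Call $O_i$ \emph{regular} if it satisfies three conditions:
\begin{itemize}
\item $m_i\ge C_0m/8$;
\item no location in $O_i$ is within distance $c\tau$ of $B$;
\item $\EE[\sup_B|aV_i|\mid O_i]\le Cd$.
\end{itemize}
The first has probability at least $C_0/8$, because $m_i/m\le1$ has mean at least $C_0/4$. The second fails with probability at most $C_1(3p^{1/D}+2c)^D$, which is below $C_0/32$ for small $c$ and $c_0$. By \eqref{V_sup} and Markov's inequality, the third fails with probability at most $C_0/32$ for large $C$. Thus regularity has probability at least $C_0/16$, and it is independent of $U_i$.

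Cover $[-u_0-b,u_0+b]$ by disjoint intervals $I$ of length $d$ that meet it. There are $O(N)$ of them, since $d\ge\ell^2/N$. Suppose that $O_i$ is regular and $U_i\in I$. Given $O_i$, a response at any $t\in B$ is Gaussian, with mean within $Cd$ of $U_i$. Its standard deviation is $\asymp d$ by Lemma~\ref{lem:gauss}(a). The conditional law of $\xi_i$ therefore gives density at least $c_1m/d$ to the one-point configurations in $B\times I$, for a constant $c_1\in(0,1]$.

Let $q=c_1m|B|$, which is at most $1/25$ for small $c_0$. Let $L_I$ be the law of a configuration that is empty with probability $1-q$, and is otherwise one uniform point of $B\times I$. By the last paragraph and \eqref{empty}, the conditional law of $\xi_i$ dominates $L_I/2$. We can thus generate $\xi_i$ by tossing a fair coin, drawing from $L_I$ on heads and from a residual law on tails. On heads, call the curve \emph{free of type $I$}.

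By \eqref{flat}, the number of free passive curves of type $I$ is binomial with mean $\gtrsim Nd\sup_I\phi\gtrsim\ell^2$. Put $n_I=\lceil cNd\sup_I\phi\rceil$, with $c$ small. By Chernoff's bound, there are at least $n_I$ free curves of every type $I$, except with probability $O(Ne^{-c\ell^2})$.

On this event, select the first $n_I$ free curves of each type. Condition on all the $O_i$, the coins and the unselected clusters. The selected clusters of type $I$ then form a ${\rm Binomial}(n_I,q)$ number of independent uniform points of $B\times I$, independently over $I$. This law does not depend on the conditioning.

By Lemma~\ref{lem:binom}, at a total cost $O(Ne^{-c\ell^2})$, each of these configurations is a Poisson process plus an independent remainder. The Poisson intensity is $n_Iq/(4|B|d)\gtrsim Nm\sup_I\phi$. Thinning to \eqref{intensity}, and putting all other passive points in $\Xi$, proves the claim.

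\emph{Step 4: interpolation.} From each active cluster with $U_i\in\cU$, delete the points with $|y-U_i|>b$. We have $|\epsilon|\le b/2$ and $b/d\ge\ell^{3/2}$. With or without the shift, the probability of any deletion is therefore $\lesssim Ne^{-c\ell^3}$. The remaining points of these clusters lie in $E$.

Let $Q_i^0$ and $Q_i^1$ be the conditional laws, given $O_i$, of the resulting cluster without and with the shift. If $U_i\notin\cU$, both are the unshifted law. Put $\nu_i=Q_i^1-Q_i^0$.

For $\vartheta\in[0,1]$, draw the active clusters from $Q_i^\vartheta=Q_i^0+\vartheta\nu_i$, independently given the $O_i$. Let $\eta$ be the superposition of $\Xi$ and of all active points. For a measurable $F$ with $|F|\le1$, the product rule gives
\[
\frac{\rm d}{{\rm d}\vartheta}\EE_\vartheta F(\Pi+\eta)=\sum_i\EE_\vartheta\int F(\Pi+\eta-\xi_i+\xi)\,\nu_i({\rm d}\xi).
\]
The $i$-th integral does not depend on $\xi_i$. We may therefore multiply it by
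\[
w_i=\ind\{\xi_i=\emptyset\}/Q_i^\vartheta(\{\emptyset\}),
\]
which has mean 1 given all the variables other than $\xi_i$. By \eqref{empty}, $w_i\le2$. The derivative becomes
\[
\EE_\vartheta\int F(\Pi+\eta+\xi)\,\nu({\rm d}\xi),\qquad\nu=\sum_iw_i\nu_i .
\]

The pair $(\eta,\nu)$ is independent of $\Pi$, so Lemma~\ref{lem:fock} applies conditionally on it. The $w_i\nu_i$ are i.i.d., and $\|\cdot\|_\lambda$ is a Hilbert norm. Taking curve 1 to be active, we obtain
\begin{equation}\label{key}
\Big|\frac{\rm d}{{\rm d}\vartheta}\EE_\vartheta F(\Pi+\eta)\Big|^2\le\EE_\vartheta\|\nu\|_\lambda^2\le4N\,\EE\|\nu_1\|_\lambda^2+N^2\|\EE\nu_1\|_\lambda^2 .
\end{equation}
It suffices to show that the right side is $\lesssim p\epsilon^2(N+\ell^2\Lambda)+N^{-2}$.

\emph{Step 5: the first term of \eqref{key}.} Let $\mathsf n$ be the conditional density of $(U+W_j)_{j\le k}$ given $O$. The factorial densities of $\nu_1$ vanish unless $U\in\cU$ and $|y_j-U|\le b$ for all $j$. On that set,
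\[
|\mathfrak f_k(\mathbf t,\mathbf y)|\le(Cm)^k|\mathsf n(\mathbf y-\mathbf g)-\mathsf n(\mathbf y)|,
\qquad\lambda(t_j,y_j)\gtrsim Nm\,\phi(U),
\]
the second bound by \eqref{flat}. A Gaussian integral gives
\[
\int\{\mathsf n(\mathbf y-\mathbf g)-\mathsf n(\mathbf y)\}^2{\rm d}\mathbf y
=\frac{2(1-e^{-\mathbf g^\top\Sigma^{-1}\mathbf g/4})}{(4\pi)^{k/2}\prod_j\varsigma_j}
\le\frac{\mathbf g^\top\Sigma^{-1}\mathbf g}{\prod_j\varsigma_j}.
\]
Since $\Sigma$ is independent of $U$, the $k$-th term of $N\EE\|\nu_1\|_\lambda^2$ is at most
\begin{equation}\label{kth}
\frac N{k!}\int_{\cU}\phi(u)\Big(\frac{Cm}{N\phi(u)}\Big)^k{\rm d}u\ \times\ \EE\int_{B^k}\frac{\mathbf g^\top\Sigma^{-1}\mathbf g}{\prod_j\varsigma_j}{\rm d}\mathbf t .
\end{equation}
For $k=1$, Lemma~\ref{lem:gauss}(d) bounds this by $Cu_0\,p\,\ell\epsilon^2\Lambda\lesssim\ell^{3/2}p\epsilon^2\Lambda$.

Let $k\ge2$. Bound the numerator by Lemma~\ref{lem:gauss}(b), integrate $t_k,\dots,t_2$ in turn by (c), and apply (d) to $t_1$. The last factor of \eqref{kth} is then at most
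\[
\frac{k\epsilon^2}{d_h^2}\,k!\,\Big(\frac{Ch^D}{d_h}\Big)^{k-1}\frac{Ch^D}{d}.
\]
Since $Nd\,\phi\ge1$ on $\cU$, the quantity \eqref{kth} is at most
\begin{equation}\label{geom}
\frac{CNp\epsilon^2}{d_h^2}\int_{\cU}k\,z(u)^{k-1}\phi(u){\rm d}u,\qquad\text{where }z(u)=\frac{Cp}{N\phi(u)d_h},
\end{equation}
with constants that do not depend on $k$. By \eqref{d_facts}, $z\le Cpd/(\ell^2d_h)\le C\ell^{-2}\le1/2$ on $\cU$. Hence $\sum_{k\ge2}kz^{k-1}\le6z$, and the sum of \eqref{geom} over $k\ge2$ is
\[
\lesssim u_0\,p^2\epsilon^2/d_h^3\lesssim\ell^{1/2}p\epsilon^2\Lambda .
\]

\emph{Step 6: the second term of \eqref{key}.} Let $\mathsf n_0$ be the unconditional density of $(W_j)_{j\le k}$, and let $\mathsf n_1=\mathsf n_0(\cdot-\mathbf g)$. In this step, $\Sigma$ and $\varsigma_j$ are taken without conditioning on $O$. Conditioning on $U$ alone shows that $\EE\nu_1$ has factorial densities
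\[
\bar{\mathfrak f}_k(\mathbf t,\mathbf y)=\frac{m!}{(m-k)!}\prod_jf(t_j)\int_{\cU}\phi(u)\,\ind\{\max_j|y_j-u|\le b\}\,(\mathsf n_1-\mathsf n_0)(\mathbf y-u\mathbf 1){\rm d}u ,
\]
where $\mathbf 1$ is the vector of ones.

Let $k\ge2$. By \eqref{flat} and the Cauchy--Schwarz inequality,
\[
\frac{\bar{\mathfrak f}_k^2}{\lambda^{\otimes k}}\le\Big(\frac{Cm}N\Big)^k
\int_\RR(\mathsf n_1+\mathsf n_0)(\mathbf y-u\mathbf 1){\rm d}u
\int_{\cU}\phi(u)^{2-k}\,\frac{(\mathsf n_1-\mathsf n_0)^2}{\mathsf n_1+\mathsf n_0}(\mathbf y-u\mathbf 1){\rm d}u .
\]
The first integral is a sum of two values of the density of $(W_j-W_1)_{2\le j\le k}$. The variance of $W_j-W_1$ given the preceding differences is at least $\varsigma_j^2$. That integral is therefore at most $2\prod_{j\ge2}\varsigma_j^{-1}$. Also,
\[
\int\frac{(\mathsf n_1-\mathsf n_0)^2}{\mathsf n_1+\mathsf n_0}\le2\int(\sqrt{\mathsf n_1}-\sqrt{\mathsf n_0})^2=4(1-e^{-\mathbf g^\top\Sigma^{-1}\mathbf g/8})\le\frac{k\epsilon^2}{2d_h^2}.
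\]
Integrate over $\mathbf y$, and then over $\mathbf t$ by Lemma~\ref{lem:gauss}(c). The $k$-th term of $N^2\|\EE\nu_1\|_\lambda^2$ is at most
\[
N^2\Big(\frac{Cm}N\Big)^k\frac{k\epsilon^2}{d_h^2}\,|B|\Big(\frac{Ch^D}{d_h}\Big)^{k-1}\int_{\cU}\phi(u)^{2-k}{\rm d}u .
\]
This again has the form \eqref{geom}, so the sum over $k\ge2$ is $\lesssim\ell^{1/2}p\epsilon^2\Lambda$.

For $k=1$, write $\bar{\mathfrak f}_1(t,y)=mf(t)J_t(y)$. The corresponding term is
\[
\lesssim Np\,\sup_{t\in B}\int_{|y|\le u_0+b}J_t(y)^2/\phi(y)\,{\rm d}y .
\]
First take $|y|\le u_0-b$. Dropping both restrictions on $u$ changes $J_t(y)$ by $O(e^{-c\ell^3})$. It leaves $\widetilde\phi(y-g(t))-\widetilde\phi(y)$, where $\widetilde\phi$ is the centered normal density of variance $1+\Var W_1\le3/2$. We have
\[
\int\{\widetilde\phi(y-g(t))-\widetilde\phi(y)\}^2/\phi(y)\,{\rm d}y\lesssim\epsilon^2,
\]
and $1/\phi\le N$ on $\cU$. This range thus contributes $\lesssim Np\epsilon^2+N^{-2}$.

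The remaining values of $y$ form a set of length at most $4b$. There, $\phi(y)\asymp\phi(u_0)$ and
\[
|J_t(y)|\lesssim\phi(u_0)\|\mathsf n_1-\mathsf n_0\|_1\lesssim\phi(u_0)|\epsilon|/d .
\]
They contribute $\lesssim Np\,\phi(u_0)\epsilon^2/d^2=\ell^2p\epsilon^2/d^3\le\ell^2p\epsilon^2\Lambda$.

This proves the required bound on \eqref{key}. Integrating over $\vartheta$ and adding the errors from Steps 2--4 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The bound $\cR\gtrsim1/N$ was shown in the proof of Proposition~\ref{prop:linear}. Let $h\le\tau$ satisfy $v(h)\le h^{2\alpha}$, and put $p=mh^D$, $s=s(h)$ and $x=H/D<1$. If $p>c_0$, then \eqref{lower_h} follows from $\cR\gtrsim1/N$. Assume $p\le c_0$.

We first check that
\begin{equation}\label{room}
p\ge N^{-1/(1+2x)}\qquad\text{and}\qquad s\ge N^{1/9}\delta(\tau).
\end{equation}
If $s\ge1$, then $1/(Np)\le h^{2H}\le p^{2x}$, which is the first inequality. If $s<1$, then \eqref{s_large} gives $Np\ge s^2h^{-2\alpha}\ge N^{2/3}$, which implies it. For the second, let $r$ attain the minimum in \eqref{def_s}. Then $p\le mr^D\le1$ and $\delta(r)\ge\delta(\tau)(mr^D)^x$, so
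\[
s/\delta(\tau)\ge N^{1/3}(mr^D)^{x-1/3}\ge N^{1/3-(x-1/3)_+/(1+2x)}\ge N^{1/9}.
\]

Take $a=\ell/s$ and $\epsilon=c(Np)^{-1/2}$. By \eqref{room}, the conditions of Proposition~\ref{prop:tv} hold, and $\ell^3\Lambda=N$. For a small constant $c$, we get $\TV(P_\epsilon,P_0)\le1/2$ for every admissible cube $B$.

Since $h^D\le c_0$, there is a family $\mathcal B$ of $\asymp h^{-D}$ disjoint admissible cubes. Put $S=c'\min\{1,s/\ell\}$. For $\omega\in\{0,1\}^{\mathcal B}$, consider the Gaussian model with
\[
\mu_\omega=S\epsilon\sum_{B\in\mathcal B}\omega_B\psi_B,\qquad Z=S\chi(U+aV),\qquad\sigma_\varepsilon=Sa\sigma .
\]
We have $S\le c'$, $Sa\le c'$ and $S\epsilon\le c'v(h)^{1/2}\le c'h^\alpha$. By \eqref{V_facts}, assumptions (H2) and (D1)--(D3) hold for a small constant $c'$.

Suppose that $\omega$ and $\omega'$ differ in one coordinate. Subtract their common bumps from the responses and divide by $S$. This bijection turns the two pooled laws into $P_0$ and $P_\epsilon$, so they are within total variation $1/2$. Assouad's lemma \citep[Theorem~2.12]{T2009} then bounds the maximal expected Hamming loss of any estimator of $\omega$ below by $\operatorname{card}(\mathcal B)/4$. The bumps have disjoint supports, so
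\[
\cR\gtrsim\operatorname{card}(\mathcal B)\,S^2\epsilon^2h^D\asymp S^2\epsilon^2,
\]
which is \eqref{lower_h}.

Finally, let $h$ attain the maximum in \eqref{def_rho}. If $v(h)\le h^{2\alpha}$, then \eqref{lower_h} gives $\cR\gtrsim\ell^{-2}\rho$. Otherwise, the continuity of $v$ forces $h=\tau$, and $\rho\le v(\tau)\le1/N$.
\end{proof}

\subsection{The regimes}

Let $h_c=(Nm)^{-1/(2\alpha+D)}$, so that $h_c^{2\alpha}=1/(Nmh_c^D)$.

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
For the upper bound, use polynomials on dyadic cubes of side $h\le\tau$, with $h\asymp\min\{h_c,\tau\}$. Estimate their coefficients by $\av{\varphi y}$. By \eqref{basic}, the risk is $\lesssim h^{2\alpha}+1/(Nmh^D)\lesssim h_c^{2\alpha}+1/N$.

For the lower bound, if $h_c>\tau$, then $h_c^{2\alpha}<1/N$ and the bound $\cR\gtrsim1/N$ suffices. Otherwise, $v(h_c)\le h_c^{2\alpha}$ and $h_c\ge N^{-1/(2\alpha)}$. Since $\alpha>3H/2$, inequality \eqref{s_large} gives $s(h_c)\ge N^{1/3-H/(2\alpha)}\ge\ell$. Then \eqref{lower_h} yields $\cR\gtrsim h_c^{2\alpha}$.
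\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noiseless}]
For $\sigma=0$, the minimum in \eqref{def_s} is attained at $r=\tau$ if $3H\le D$, and at $r=h$ otherwise. Thus $v=\min\{v_0,v_1\}$, where $v_0(h)=1/(Nmh^D)$ and
\[
v_1(h)=\begin{cases}N^{-1/3}m^{-1-2H/D}h^{-D},&3H\le D,\\ N^{-1/3}m^{-5/3}h^{2H-5D/3},&3H>D.\end{cases}
\]
Since $v_0\le1/N$ on $[\tau,\infty)$, maximizing over all $h>0$ does not change the order of $N^{-1}+\rho$.

If $H\le5D/6$, both $v_0$ and $v_1$ are nonincreasing. The maximum is then the smaller of their values at the crossings with $h^{2\alpha}$. These values are $h_c^{2\alpha}$ and $\rho_1$.

If $H>5D/6$, then $D=1$ and $v_1$ is increasing. The function $v$ peaks at $h_1=(m/N)^{1/(3H-1)}$, where it equals $\rho_1$, and $v=v_0$ beyond $h_1$. The maximum is attained at $\max\{h_c,h_1\}$ and equals $\min\{h_c^{2\alpha},\rho_1\}$.

In all cases, $h_c^{2\alpha}$ and $\rho_1$ are decreasing powers of $m$, and their minimum equals $1/N$ at $m=N^\kappa$. The statements about $\cR$ follow from Theorems~\ref{th:upper} and~\ref{th:lower}, and the last one from the formula for $\kappa$.
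\end{proof}

\end{document}
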